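\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,xspace,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\curb}{\textsc{Curb}\xspace}
\newcommand{\scout}{\textsc{Scout}\xspace}
\newcommand{\probe}{\textsc{Probe}\xspace}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Sf}{\mathsf{S}}
\newcommand{\Wf}{\mathsf{W}}
\newcommand{\xhdr}[1]{\medskip\noindent{\bf #1.}}

\title{Exact Sampling of Optimal Fact Checking Times\\ under Quadratic and Other Bernstein Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A site that collects misinformation flags from its users must decide when to have a story fact checked. Kim et al.\ cast this decision as the control of a survival process under Hawkes exposures and a quadratic loss. Their main theorem states that the optimal intensity, used by their algorithm \curb, is proportional to the estimated rate of misinformation. We show that this is incorrect, and that the cost of \curb can exceed the optimum by an arbitrarily large factor.

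We then give an online algorithm, \scout, that samples the optimal fact checking time \emph{exactly}, without discretization and without computing the optimal intensity. It thins a stream of proposals using a branching process of simulated futures. It applies to known marked point process models and additive losses whose inverse marginal checking cost is a Bernstein function. It needs an explicit integrable supersolution of the Hamilton--Jacobi--Bellman equation, which we supply for bounded losses and for the Hawkes model. For the original problem, with bounded rate parameters and a misinformation probability bounded away from zero, it takes $O(K^2(1+\bar N))$ expected real-number operations. Here $\bar N$ is an explicit bound on the expected number of events and $K$ is the length of the time window in the natural time scale of the model. If the posting rate is accessed by point evaluations, the factor $K^2$ is unavoidable even for constant-factor approximations.
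\end{abstract}

\section{Introduction}

Professional fact checkers can examine only a few of the stories that circulate on a social networking site, and user flags give noisy evidence about which ones deserve attention. Kim, Tabibian, Oh, Sch\"olkopf and Gomez-Rodriguez~\cite{kim} turned the resulting scheduling question into a stochastic control problem. Exposures follow a self-exciting process, flags yield a running estimate $\hat\lambda^m(t)$ of the rate of misinformation, and the site chooses the intensity $u(t)$ with which the story is sent for checking. For the loss $\frac12(\hat\lambda^m)^2+\frac q2u^2$, their main theorem asserts that $u=q^{-1/2}\hat\lambda^m$ is optimal, and their algorithm \curb samples from this intensity. They leave other losses and richer models of the crowd open. Three difficulties stand in the way of a full solution.

\medskip\noindent\emph{--- The optimal intensity looks ahead:} the cost-to-go proposed in~\cite{kim} is affine in the exposure intensity, so it misses the quadratic terminal condition, and it does not vanish once the story is checked. The true optimum must anticipate future growth and future posts.

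\medskip\noindent\emph{--- The state space is large:} the true cost-to-go solves a nonlinear equation on an unbounded state space. If users differ in reliability, the state may be the entire history of the story.

\medskip\noindent\emph{--- Estimation noise has a price:} the checking cost is strictly convex. Using a noisy estimate of the optimal intensity as the control is therefore suboptimal, even if the estimate is unbiased.

\xhdr{Our approach} To sample from an intensity it suffices to accept proposed times with the right probability, and this can be done without knowing that probability. Our algorithm, \scout, launches a branching process of simulated futures at each proposed time and accepts if one of them raises an alarm. We obtain the following results.
\begin{itemize}
\item[I.] \scout is exactly optimal for a known marked point process with finitely many events in expectation, a nonnegative misinformation loss, and an additive \emph{Bernstein} checking cost, provided it is given an integrable supersolution (Theorem~\ref{thm:main}). Bernstein costs include $u^\ell$ for all $\ell\ge2$, an exponential cost and a capacity barrier. We give supersolutions for bounded losses and for polynomially bounded losses under Hawkes exposures (Corollary~\ref{cor:env}).
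\item[II.] For the problem of~\cite{kim}, and for more general models of the crowd, \scout is exactly optimal at all parameter values. If the misinformation probability is bounded away from zero and the rate parameters are bounded, it runs in expected time $O(K^2(1+\bar N))$ (Theorem~\ref{thm:hawkes}). Here $\bar N$ bounds the expected number of events and $K$ is the normalized window length in Eq.~\ref{eq:par}. There are instances with $\bar N=2$ on which every constant-factor approximation needs $\Omega(K^2)$ point evaluations of the posting rate (Theorem~\ref{thm:lower}).
\item[III.] In the model of~\cite{kim} with positive initial exposure intensity, reshare probability and misinformation probabilities, \curb is never optimal, and its approximation ratio is unbounded. It is a $2$-approximation if the story is not supercritical, receives no further posts, and the terminal penalty is dropped (Theorem~\ref{thm:curb}).
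\end{itemize}

\subsection{Related work}
The closest work on fact checking is~\cite{kim}, whose model we adopt. Tschiatschek et al.~\cite{tsch} learn the accuracy of each user in a discrete-time model with a budget per round. Farajtabar et al.~\cite{fara} and Zhang et al.~\cite{zhang} schedule other interventions in Hawkes models, by reinforcement learning and by evolutionary search respectively. These papers optimize different objectives.

On the control side, Schied~\cite{schied} solves problems with cost $|\dot X|^\ell$, $\ell\ge2$, in terms of log-Laplace functionals of superprocesses. Writing the survival probability as $X^\ell$ puts our problem with a power cost in his form. Thus, up to technical assumptions, the \emph{characterization} of the optimum for power costs is his. Among simulation methods, Henry-Labord\`ere et al.~\cite{htt} estimate solutions of semilinear equations with branching processes. Chen and Goldberg~\cite{cg} approximate general optimal stopping problems in time polynomial in the horizon for each fixed accuracy.

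Our branching process is assembled from known parts. The representation of a semilinear equation by the event that some particle succeeds goes back to McKean~\cite{mckean}; see~\cite{ahr} for extensions. Weighting by a supersolution follows Fleischmann and Swart~\cite[Theorem~6]{fs}, who build on~\cite{ep}. The offspring weights are those of backbone decompositions~\cite{bfm}, and attaching subtrees to the observed history mirrors the spine construction of Evans~\cite{evans}. Thinning is due to Lewis and Shedler~\cite{ls}, and building coins from coins of unknown bias is the subject of Bernoulli factories~\cite{ko}. To our knowledge, what is new here is (i) the use of these parts to execute an optimal control exactly and online; (ii) the running time analysis, which exploits stopping at the first alarm to handle unbounded self-exciting losses; and (iii) the lower bound and the analysis of \curb.

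\section{Problem formulation}

We first describe a general model for one story, and then recover the model of~\cite{kim} as a special case.

\subsection{Data representation}
Fix a window $[0,T]$. A \emph{history} $z$ is a finite list of events, each with a time and a mark in a standard Borel space, for example a user, a reshare indicator and a flag. Let $Z_t$ be the history that the story would have at time $t$ if it were never checked. Its law is given by a kernel $\nu(t,z,dz')$, the rate at which $z$ is extended to $z'$ at time $t$. All functions of $(t,z)$ are measurable and are defined for $t$ between the last event of $z$ and $T$. We write
\[
\nu F(t,z)=\int F(t,z')\,\nu(t,z,dz'),\qquad \Lambda=\nu1,\qquad \Ac F=\partial_tF+\nu F-\Lambda F .
\]
We assume that $\Lambda(\cdot,z)$ is bounded for each $z$, and that the expected number of events is finite from every starting point $(t,z)$. Inside expectations, functions are evaluated along the path, and $F_t$ stands for $F(t,Z_t)$.

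\subsection{Fact checking generative process}
A \emph{policy} may use any filtration to which $Z$ is adapted and in which $Z$ keeps the kernel $\nu$. In particular, it may randomize. It consists of a stopping time $\tau\in(0,T]\cup\{\infty\}$, almost surely not an event time of $Z$, and an intensity $u_t\ge0$ such that $\mathbf 1\{\tau\le t\}-\int_0^{t\wedge\tau}u_s\,ds$ is a martingale. The story is checked at time $\tau$ and causes no loss afterwards.

\subsection{The fact checking scheduling problem}
Let $a(t,z)\ge0$ be a running loss, bounded in $t$ for each $z$, and let $g(z)\ge0$ be a terminal penalty. The goal is to minimize
\begin{equation}\label{eq:problem}
\EE\Big[\int_0^{\tau\wedge T}\big(a_t+c(u_t)\big)\,dt+g(Z_T)\mathbf 1\{\tau=\infty\}\Big]
\end{equation}
over all policies, where the checking cost $c$ is of the following kind.

\begin{definition}
A \emph{Bernstein cost} is a function $c(u)=\sup_{j\ge0}\{uj-\psi(j)\}$, where $\psi\in C^1[0,\infty)$ is not identically zero, $\psi(0)=\psi'(0)=0$, and $\psi$ is smooth on $(0,\infty)$ with $(-1)^k\psi^{(k)}\ge0$ for all $k\ge2$.
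\end{definition}

In other words, the inverse marginal cost $\psi'$ is a Bernstein function~\cite{ssv} that vanishes at zero. Examples are the positive multiples of the following costs.
\[
\begin{array}{c|cccc}
c(u)& u^2/2 & u^\ell/\ell,\ \ \ell\ge2 & e^u-1-u & -u-\bar u\log(1-u/\bar u),\ \ u<\bar u\\ \hline
\psi'(j)& j & j^{1/(\ell-1)} & \log(1+j) & \bar uj/(1+j)
\end{array}
\]
By convexity, for all $u,j\ge0$,
\begin{equation}\label{eq:young}
c(u)-uj+\psi(j)\ge0,\qquad\text{with equality if and only if } u=\psi'(j).
\end{equation}

\subsection{Exposure intensities and estimated rate of misinformation}
In the \emph{Hawkes model}, posts arrive at a deterministic rate $\eta(t)\le\bar\eta$ and exposures arrive at rate $\lambda_t$. Given the past, each exposure is reshared with probability $r$. The intensity $\lambda_t$ starts at $\lambda_0\ge0$, decays exponentially at rate $\omega>0$, and jumps by $\gamma>0$ at each post or reshare. We write $\kappa=\gamma r-\omega$. The number of jumps is dominated by a linear birth process with immigration, so $\sup_{t\le T}\lambda_t$ has moments of all orders.

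The estimated rate of misinformation is $\hat\lambda^m(t)=p_t\lambda_t$. Here $p_t$ is any function of $Z_t$ with values in $[p_-,p_+]\subseteq[0,1]$, where $p_+>0$. The law of the users and flags is arbitrary, so the crowd may be heterogeneous. The model of~\cite{kim}, which we call the \emph{Beta model}, is the case
\[
p_t=p_{m|f=0}+(p_{m|f=1}-p_{m|f=0})\hat f_t,\qquad \hat f_t=\frac{\alpha+N^f(t)}{\alpha+\beta+N^e(t)},\qquad\alpha,\beta>0 .
\]
Here $N^e$ and $N^f$ count exposures and flags, and the next exposure is flagged with probability $\hat f_t$, independently of resharing. After division by $q$, the objective of~\cite{kim} is Eq.~\ref{eq:problem} with
\begin{equation}\label{eq:quad}
x_t=q^{-1/2}p_t\lambda_t,\qquad a_t=x_t^2/2,\qquad g=x_T^2/2,\qquad c(u)=u^2/2 .
\end{equation}
\curb is the policy with intensity $u_t=x_t$.

\section{Proposed algorithm}

We first solve the general problem for one story. We then bound the running time in the Hawkes model, and finally treat several stories.

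\subsection{Optimizing for one story}
The Hamilton--Jacobi--Bellman (HJB) equation of the problem is
\begin{equation}\label{eq:hjb}
\Ac J+a-\psi(J)=0,\qquad J(T,\cdot)=g .
\end{equation}
A solution is absolutely continuous in $t$ and satisfies the equation for every $z$ and almost every $t$. The algorithm needs only a supersolution.

\begin{definition}\label{def:env}
An \emph{envelope} is a function $h>0$ such that, for each $z$, $h(\cdot,z)$ is $C^1$ and $\nu h(\cdot,z)$ is bounded, and
\begin{enumerate}
\item[(i)] $\zeta:=\psi(h)-a-\Ac h\ge0$ and $h(T,\cdot)\ge g$;
\item[(ii)] $\EE_{t,z}\big[\sup_{t\le s\le T}h_s+\int_t^T\rho_sh_s\,ds\big]<\infty$ for all $(t,z)$, where $\rho:=\psi'(h)+\Lambda-\partial_th/h$.
\end{enumerate}
\end{definition}

For $k\ge2$ put $\pi_k=(-h)^k\psi^{(k)}(h)/k!\ge0$. By Bernstein's theorem~\cite{ssv}, $\psi''$ is the Laplace transform of a positive measure, so $\psi$ is analytic in the right half-plane. Expanding around $h$ gives, for $0<w\le1$,
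\[
\psi(hw)=\psi(h)-h\psi'(h)(1-w)+\sum_{k\ge2}\pi_k(1-w)^k,\qquad
h\psi'(hw)=h\psi'(h)-\sum_{k\ge2}k\pi_k(1-w)^{k-1}.
\]
Letting $w\downarrow0$, monotone convergence yields $\sum\pi_k=h\psi'(h)-\psi(h)$ and $\sum k\pi_k=h\psi'(h)$. Hence, for $0\le w\le1$,
\begin{align}
\sum_{k\ge2}\pi_k\big[1-(1-w)^k\big]&=hw\,\psi'(h)-\psi(hw),\label{eq:split}\\
\sum_{k\ge2}k\pi_k\big[1-(1-w)^{k-1}\big]&=h\,\psi'(hw).\label{eq:accept}
\end{align}
We also obtain $\rho h=a+\zeta+\nu h+\sum_k\pi_k$. So $\rho\ge0$, and the following procedure is well defined. Every call uses fresh randomness.

\begin{quote}
\textbf{Procedure} \probe$(t,z)$. Draw the first point $s$ of a Poisson process of rate $\rho(\cdot,z)$ on $(t,T]$. If there is none, return $1$ with probability $g(z)/h(T,z)$, and $0$ otherwise. If there is one, choose an action with probability proportional to its weight at $(s,z)$:
\begin{itemize}
\item \emph{alarm}, weight $a$: return $1$;
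\item \emph{death}, weight $\zeta$: return $0$;
\item \emph{move to $z'$}, weight $h(s,z')\nu(s,z,dz')$: return \probe$(s,z')$;
\item \emph{split into $k$}, weight $\pi_k$: call \probe$(s,z)$ up to $k$ times. Return $1$ as soon as a call does, and return $0$ if none does.
\end{itemize}
\end{quote}

Below, the ratios $\psi(j)/j$ and $\psi'(j)/j$ at $j=0$ denote their limits, $0$ and $\psi''(0+)\le\infty$.

\begin{lemma}\label{lem:probe}
Let $h$ be an envelope. Then \probe terminates almost surely. If $w(t,z)$ is the probability that \probe$(t,z)$ returns $1$, then $J:=hw$ solves Eq.~\ref{eq:hjb}. The expected number of calls, including the initial one, is at most $D(t,z)/h(t,z)$, where $\xi=\psi(J)/J$ and
\begin{equation}\label{eq:D}
D(t,z)=\EE_{t,z}\Big[\int_t^Te^{-\int_t^s\xi}\rho_sh_s\,ds+e^{-\int_t^T\xi}\,h_T\Big].
\end{equation}
If calls that choose a move are not counted, $\rho h$ may be replaced by $\rho h-\nu h$.
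\end{lemma}

\begin{proof}
For fixed $z$ let $\Pi(t,s)=\exp\big(-\int_t^s(\psi'(h)+\Lambda)(v,z)\,dv\big)$. By the definition of $\rho$, the Poisson process has no point in $(t,s]$ with probability $\Pi(t,s)h(s,z)/h(t,z)$. So an action is taken at time $s$ with density $\Pi(t,s)/h(t,z)$ times its weight.

\emph{A linear bound.} Let $\xi$ be any function with $0\le\xi\le\psi'(h)$, and define $D$ by Eq.~\ref{eq:D}. It is finite by Definition~\ref{def:env}(ii). Conditioning on the first event of $Z$ shows that $D(\cdot,z)$ is absolutely continuous, with $\Ac D-\xi D+\rho h=0$ and $D(T,\cdot)=h(T,\cdot)$. By variation of constants, $D$ is a fixed point of the monotone operator
\[
\Phi_\xi F(t,z)=\Pi(t,T)h(T,z)+\int_t^T\Pi(t,s)\big[\rho h+\nu F+(\psi'(h)-\xi)F\big](s,z)\,ds .
\]
Consequently all iterates satisfy $\Phi_\xi^{\,i}0\le D$. Note also that $\Phi_\xi0=h$, because the probabilities of all outcomes of a call add up to one.

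\emph{Termination.} Consider the larger recursion tree in which every split makes all of its $k$ calls. Let $n_i(t,z)$ be its expected number of calls at depth less than $i$. Since $\sum k\pi_k=h\psi'(h)$, conditioning on the first action gives $hn_{i+1}=\Phi_0(hn_i)$ with $n_0=0$. By the linear bound with $\xi=0$, this tree has finite expected size.

\emph{The HJB equation.} Conditioning on the first action and using Eq.~\ref{eq:split},
\[
J(t,z)=\Pi(t,T)g(z)+\int_t^T\Pi(t,s)\big[a+\nu J+\psi'(h)J-\psi(J)\big](s,z)\,ds .
\]
The integrand is bounded for each $z$, since $0\le J\le h$. Differentiating in $t$ gives Eq.~\ref{eq:hjb}.

\emph{The number of calls.} Now let $n_i$ count only the calls that are really made. At a split, the $l$-th call is made with probability $(1-w)^{l-1}$, independently of its own randomness. Dividing Eq.~\ref{eq:split} by $w$, and taking a limit if $w=0$, gives
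\[
\sum_k\pi_k\sum_{l=1}^k(1-w)^{l-1}=h\big(\psi'(h)-\xi\big),\qquad \xi=\psi(J)/J\in[0,\psi'(h)].
\]
Thus $hn_{i+1}=\Phi_\xi(hn_i)$, and $hn_i\le D$ for all $i$. If moves are not counted, the same recursion holds with source term $\rho h-\nu h$.
\end{proof}

The algorithm uses \probe to accept or reject proposed checking times.

\begin{quote}
\textbf{Algorithm} \scout. While observing $Z$, generate proposals at rate $\psi'(h(t,Z_t))$. At a proposal time $t$, draw $k\ge2$ with probability $k\pi_k/(h\psi'(h))$ and call \probe$(t,Z_t)$ up to $k-1$ times. As soon as a call returns $1$, send the story for fact checking and stop.
\end{quote}

For $c(u)=u^2/2$, only $\pi_2=h^2/2$ is nonzero. Proposals then arrive at rate $h$, each launches one probe, and all splits are binary.

\begin{theorem}\label{thm:main}
Let $c$ be a Bernstein cost and let $h$ be an envelope. Then $J=hw$ is the optimal cost-to-go of Eq.~\ref{eq:problem}, and a policy is optimal if and only if, almost surely,
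\[
u_t=\psi'\big(J(t,Z_t)\big)\qquad\text{for almost every } t<\tau\wedge T .
\]
\scout has exactly this intensity. It makes finitely many calls to \probe almost surely, and their expected number is at most
\begin{equation}\label{eq:work}
\EE\int_0^Te^{-\int_0^t\psi'(J_s)ds}\;\frac{\psi'(J_t)}{J_t}\,D_t\,dt .
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:probe} and Lemma~\ref{lem:ver} in the Appendix, every policy has cost
\begin{equation}\label{eq:gap}
J_0+\EE\int_0^{\tau\wedge T}\big[c(u_t)-u_tJ_t+\psi(J_t)\big]dt .
\end{equation}
Proposals of type $k$ arrive at rate $k\pi_k/h$ and are accepted with probability $1-(1-w)^{k-1}$. By Eq.~\ref{eq:accept}, accepted proposals arrive at rate $\psi'(J_t)$. This is also their intensity in the filtration that records all randomness used so far, since a probe is drawn only at the instant of its proposal. By Eqs.~\ref{eq:young} and~\ref{eq:gap}, \scout attains the minimum $J_0$, and only policies with the same intensity do. The same argument applies from any starting point $(t,z)$.

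There are almost surely finitely many proposals, each with finitely many terminating probes. Given $Z$, the story is unchecked at time $t$ with probability $\exp(-\int_0^t\psi'(J_s)ds)$. While it is unchecked, Eq.~\ref{eq:accept} shows that probes are launched at mean rate
\[
\sum_k\frac{k\pi_k}{h}\sum_{l=1}^{k-1}(1-w)^{l-1}=\frac{h\,\psi'(J)}{J} .
\]
Each of them makes at most $D/h$ calls in expectation, which gives Eq.~\ref{eq:work}.
\end{proof}

Envelopes are easy to find. In the next statement, a \emph{simulator query} continues a given history up to a given time and evaluates $a$ or $g$ there.

\begin{corollary}\label{cor:env}
Let $c$ be a Bernstein cost.
\begin{enumerate}
\item[(a)] Suppose $a\le\psi(H)$ and $g\le H$ for a constant $H>0$. Then the optimal time can be sampled exactly with at most $\psi''(0+)HT\,\big(1+\psi'(H)T/2\big)$ expected simulator queries. For $c(u)=u^2/2$ this is $HT+(HT)^2/2$, whatever the state space.
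\item[(b)] In the Hawkes model, suppose $a,g\le C(1+\lambda)^n$ for some $C>0$ and $n\ge1$. Then $h=Ce^{C'(T-t)}(1+\lambda)^n$ is an envelope, where $C'=1+n\gamma(r+\bar\eta)(1+\gamma)^{n-1}$. Hence the optimal time can be sampled exactly.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) The constant $h=H$ is an envelope. Moves then follow the law of $Z$, and the other actions occur at the constant total rate $\psi'(H)$. A run of moves, together with the call that ends it, can therefore be carried out with one simulator query. Not counting moves, $D\le H+H\psi'(H)(T-t)$. Insert this and $\psi'(J)/J\le\psi''(0+)$ in Eq.~\ref{eq:work}.

(b) We have $\Ac(1+\lambda)^n\le(r\lambda+\bar\eta)\,n\gamma(1+\lambda+\gamma)^{n-1}\le(C'-1)(1+\lambda)^n$. Hence $\Ac h\le-h\le-a$. Integrability follows from the moments of $\sup_t\lambda_t$.
\end{proof}

\subsection{Running time under Hawkes exposures}
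For the loss of Eq.~\ref{eq:quad}, a tighter envelope gives an efficient algorithm. Put
\begin{equation}\label{eq:par}
y_t=\frac{p_+\lambda_t}{\sqrt q},\qquad \delta=\frac{p_+\gamma}{\sqrt q},\qquad B=\frac1T+\omega+\gamma r+\sqrt{\delta\bar\eta},\qquad K=BT,
\end{equation}
and let $L=1+y_0+\delta+B$ and $R=p_+/p_-$. Thus $L\le4$ whenever the rates $y_0$, $\delta$ and $B$ are at most one per unit of time. Finally, let
\[
\bar N=\bar\eta T+\int_0^T\mu(s)\,ds,\qquad \mu(s)=(\lambda_0+\gamma)e^{\kappa s}+\gamma\bar\eta\int_0^se^{\kappa t}dt .
\]
This is the expected number of events in $(0,T]$ for an unchecked story that receives one extra post at time $0$ and further posts at rate $\bar\eta$. We charge unit cost for an operation on real numbers (including $\exp$ and $\log$), a uniform draw, an evaluation of $\eta$, and for drawing the remaining marks of an event and updating $p$.

\begin{theorem}\label{thm:hawkes}
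In the Hawkes model with the loss of Eq.~\ref{eq:quad}, the function
\[
h=y+y^2/2+2LB
\]
is an envelope, so \scout is exactly optimal for all parameter values. If $p_->0$, its expected running time is $O\big(R^4L^3K^2(1+\bar N)\big)$, with an absolute implied constant.
\end{theorem}

\begin{proof}
Since $r\lambda\delta=\gamma ry$, direct computation gives
\[
\Ac h=\kappa y^2+\big(\kappa+\gamma r\delta/2+\delta\eta\big)y+\delta\eta(1+\delta/2)\le By^2+LBy+LB^2 .
\]
As $a\le y^2/2$, we have $h^2/2-a\ge LBy^2+2LBy+2L^2B^2\ge\Ac h$. Moreover $h_T\ge y_T^2/2\ge g$, and integrability follows from the moments of $\sup_t\lambda_t$. The running time is bounded in the Appendix.
\end{proof}

\subsection{Optimizing for multiple stories}
Consider finitely many stories with histories $Z^i$, and let the total cost be the sum of their costs. Assume that each $Z^i$ keeps its kernel $\nu^i(t,Z^i_t,\cdot)$ in the joint filtration, whichever stories are checked. This holds for independent stories, as in~\cite{kim}. It also holds for stories that depend on one another only through a shared, observed stream of exogenous events, which we include in every $Z^i$.

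\begin{theorem}
Under this assumption, if every story has a Bernstein cost and an envelope, then running one instance of \scout per story, with independent randomness, minimizes the total cost.
\end{theorem}

\begin{proof}
A joint policy induces a policy for each story in the joint filtration. By Theorem~\ref{thm:main}, its cost is at least $\sum_iJ^i_0$, and the instances of \scout attain each term.
\end{proof}

\section{Evaluation}

Our evaluation is analytical. We compare \curb with the optimum, and then show that the quadratic dependence on the window length is necessary.

\subsection{Solution quality}
We use the following moment formula, obtained by applying $\Ac$ to $\lambda$ and $\lambda^2$:
\begin{equation}\label{eq:var}
\operatorname{Var}\lambda_s=\gamma^2\int_0^se^{2\kappa(s-t)}\big(r\,\EE\lambda_t+\eta(t)\big)dt .
\end{equation}

\begin{theorem}\label{thm:curb}
Consider the Beta model with the loss of Eq.~\ref{eq:quad}, $\lambda_0>0$ and $p_->0$.
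\begin{enumerate}
\item[(a)] If $r>0$, then \curb is not optimal.
\item[(b)] Let $\eta\equiv0$, $\kappa>0$ and $q=e^{2\kappa T}$. As $T\to\infty$ with the other parameters fixed, the cost of \curb is $\Omega(T)$ times the optimum, with or without the terminal penalty.
\item[(c)] If $\eta\equiv0$, $\kappa\le0$ and the terminal penalty is dropped, the cost of \curb is at most twice the optimum.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) If \curb were optimal, Eq.~\ref{eq:gap} would give $\EE\int_0^Te^{-\int_0^tx}(x_t-J_t)^2dt=0$. Both $x_t$ and $J_t$ are continuous after the last event. So $x_T=J_T=x_T^2/2$, and hence $x_T=2$, almost surely. However, with positive probability the only event is one exposure, reshared and not flagged. In that case $x_T$ is a strictly increasing function of the time of the exposure, which has a density. This is a contradiction.

(b) By Eq.~\ref{eq:var}, the martingale $V_t=e^{-\kappa t}\lambda_t$ is bounded in $L^2$ on $[0,\infty)$. It thus has a finite supremum $V^*$ and a limit of mean $\lambda_0>0$. Moreover, $x_t=p_tV_te^{-\kappa(T-t)}$. The policy $u_t=2/(T+1-t)$ has survival probability $(T+1-t)^2/(T+1)^2$. Its checking cost is at most $2/T$, and its running and terminal losses are $O(T^{-2})$. In contrast, \curb costs at least
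\[
\EE\int_{T-1}^Tx_t^2\,e^{-\int_0^tx}dt\ \ge\ p_-^2e^{-2\kappa}\,\EE\Big[e^{-V^*/\kappa}\inf_{t\ge T-1}V_t^2\Big],
\]
and the right-hand side increases to a positive limit.

(c) The posterior mean $p_t$ is a martingale and flags are independent of reshares, so $\Ac x=\kappa x\le0$. Hence $x$ is an envelope, and $J\le x$. Applying the product rule to $J_te^{-\frac12\int_0^tJ}$ and using Eq.~\ref{eq:hjb},
\[
J_0=\tfrac12\,\EE\int_0^Tx_t^2\,e^{-\frac12\int_0^tJ}dt\ \ge\ \tfrac12\,\EE\int_0^Tx_t^2\,e^{-\int_0^tx}dt .
\]
The last expectation is the cost of \curb.
\end{proof}

\subsection{The cost of looking ahead}
An \emph{$A$-approximation} on a class of instances is a randomized algorithm that, on each of them, implements a policy of cost at most $A$ times the optimum.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] Let $T\ge20$. Consider the Hawkes model with the loss of Eq.~\ref{eq:quad} and with $p\equiv p_+$, $r=\lambda_0=0$, $\gamma=\omega=\bar\eta=1/T$ and $q=p_+^2/T^2$. Here $R=1$, $L\le3$, $\bar N=2$ and $K=2+\sqrt T$. Suppose that an algorithm observes the story, accesses $\eta$ by point evaluations, and is an $A$-approximation for all smooth $\eta$ with $0\le\eta\le\bar\eta$. Then its expected number $Q$ of evaluations on $\eta\equiv0$ satisfies $2Q+1\ge T/(144A)$.
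\item[(b)] In the setting of Corollary~\ref{cor:env}(a) with $c(u)=u^2/2$, suppose that an $A$-approximation accesses the losses only by simulator queries. Then its worst-case expected number $Q$ of queries satisfies $2Q+1\ge(HT)^2/(64A)$.
\end{enumerate}
\end{theorem}

On both classes, exact optimality thus costs the same order of work as any constant-factor approximation. Taking $Q=0$ in (a) also shows that no policy that ignores the posting rate has a bounded approximation ratio.

\begin{proof}
(a) We may assume $Q<\infty$. For $\eta\equiv0$ there are no events and the optimal cost is zero, so the algorithm almost surely never checks the story. Let $m=\lfloor2Q\rfloor+1$, and take $m$ disjoint open intervals of length $T/(4m)$ in $[T/2,3T/4]$. For one of them, say $\Delta$, this run makes no evaluation in $\Delta$ with probability at least $1/2$. That event, $G$, depends only on the internal randomness of the algorithm.

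Now choose a smooth $\eta$ supported in $\Delta$, with $0\le\eta\le1/T$ and integral $1/(8m)$. The policy $u_t=2/(T/2-t)$ has survival probability $(1-2t/T)^2$. It checks the story before $T/2$, at cost $4/T$. So the optimum is at most $4/T$.

Independently of $G$, a post occurs with probability $1-e^{-1/(8m)}\ge1/(9m)$. On $G$, the two runs agree until the first post, so the story is still unchecked at that time. Just after the post, $y=\delta=1$, and Lemma~\ref{lem:low} in the Appendix gives $J\ge1-10/T\ge1/2$. Apply Lemma~\ref{lem:ver} with $F=J$ and with $\sigma$ the time of the first post, or $T$ if there is none. The cost of the algorithm is then at least $1/(36m)$. Therefore $2Q+1\ge m\ge T/(144A)$.

(b) Take a process without events and $g=0$, and compare $a\equiv0$ with $a=(H^2/2)\mathbf 1_\Delta$, where $m$ and $\Delta$ are chosen as before. On the second instance, the optimum is at most $4/T$, while the algorithm never checks on $G$ and so pays at least $H^2T/(16m)$.
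\end{proof}

\section{Conclusions}
The fact checking scheduling problem of Kim et al.\ is not solved by an intensity proportional to the rate of misinformation. Its optimal policy can nevertheless be executed exactly, by letting a branching process decide which proposed times to accept. The same method covers more general models of the crowd, polynomially bounded misinformation losses and all Bernstein checking costs.

Several questions remain open. Our lower bound shows that the factor $K^2$ is needed, but not that the product $K^2\bar N$ or the powers of $R$ and $L$ are. The method does not cover a fixed price per check, powers $u^\ell$ with $\ell<2$, or settings where checking one story changes the dynamics of another. Finally, we assumed that the model is known, and we have not tested the algorithm on data.

\section*{Appendix}

\begin{lemma}\label{lem:ver}
Let $h$ be an envelope. Let $0\le F\le h$ be absolutely continuous in $t$, with $F(T,\cdot)\le g$ and with $\Ac F+a\ge\psi(F)$ for every $z$ and almost every $t$. For any policy and any stopping time $\sigma\le T$,
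\[
\EE\Big[\int_{\sigma\wedge\tau}^{T\wedge\tau}(a+c(u))\,dt+g\,\mathbf 1\{\tau=\infty\}\Big]\ge\EE\big[F_\sigma\mathbf 1\{\tau>\sigma\}\big]+\EE\int_{\sigma\wedge\tau}^{T\wedge\tau}\big[c(u)-uF+\psi(F)\big]dt .
\]
Equality holds if $F$ solves Eq.~\ref{eq:hjb}. The same is true from any starting point $(t,z)$.
\end{lemma}

\begin{proof}
Let $X_t=F_t\mathbf 1\{\tau>t\}$. Since $\tau$ is not an event time of $Z$, compensating the jumps of $X$ shows that $X_t-\int_0^{t\wedge\tau}(\Ac F-uF)\,ds$ is a local martingale. Let $\sigma_n$ be the first $t\in[\sigma,T]$ at which
\[
\int_{\sigma\wedge\tau}^{t\wedge\tau}\big(|\partial_tF|+\nu h+\Lambda h+uh+a+\psi(h)\big)ds
\]
reaches $n$, or $T$ if there is none. This integral is almost surely finite, because there are finitely many events and $\EE\int_0^{\tau\wedge T}u\,ds\le1$. So $\sigma_n=T$ for all large $n$. Between $\sigma$ and $\sigma_n$ the local martingale has integrable variation, and hence
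\[
\EE X_{\sigma_n}-\EE X_\sigma=\EE\int_{\sigma\wedge\tau}^{\sigma_n\wedge\tau}(\Ac F-uF)\,dt\ \ge\ \EE\int_{\sigma\wedge\tau}^{\sigma_n\wedge\tau}(\psi(F)-a-uF)\,dt .
\]
Add $\EE\int_{\sigma\wedge\tau}^{\sigma_n\wedge\tau}(a+c(u))\,dt$ to both sides and let $n\to\infty$. The integrals converge monotonically, by Eq.~\ref{eq:young}, and $X_{\sigma_n}$ is dominated by $\sup_sh_s$. Finally, $X_T\le g\,\mathbf 1\{\tau=\infty\}$. For a solution of Eq.~\ref{eq:hjb}, both inequalities are equalities.
\end{proof}

\begin{lemma}\label{lem:low}
In the Hawkes model with the loss of Eq.~\ref{eq:quad} and $p_->0$,
\[
J\ \ge\ \frac yR-2\omega-\frac{2}{T-t+4}.
\]
\end{lemma}

\begin{proof}
Let $\tilde y=y/R\le x$, $\epsilon=2/(T-t+4)$, $\chi=2\omega+\epsilon$ and $F=(\tilde y-\chi)_+$. Then $F\le h$ for the envelope of Theorem~\ref{thm:hawkes}, and $F_T\le(\tilde y_T-\frac12)_+\le\tilde y_T^2/2\le g$. Events never decrease $F$, so $\Ac F\ge\partial_tF$. Where $F=0$, we have $\partial_tF=0$ for almost every $t$. Where $F>0$, we have $\tilde y>\chi$ and
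\[
\partial_tF+a-\frac{F^2}2\ \ge\ (\chi-\omega)\tilde y-\frac{\chi^2}2-\frac{\epsilon^2}2\ \ge\ \frac{\chi\epsilon-\epsilon^2}{2}\ \ge\ 0 .
\]
Lemma~\ref{lem:ver}, applied to the optimal policy from $(t,z)$, gives $J\ge F$.
\end{proof}

\begin{proof}[Proof of the running time in Theorem~\ref{thm:hawkes}]
\emph{Step 1: each call takes constant time.} Add to $\nu$ null events of rate $\bar\eta-\eta(t)$ that leave the history unchanged. They do not affect $\Ac$ or $J$, and Lemma~\ref{lem:probe} applies with $\Lambda=\lambda+\bar\eta$. Then
\[
\rho=h+\lambda+\bar\eta-\partial_t\log h\ \le\ h+\lambda+\bar\eta+2\omega .
\]
For fixed $z$, this rate is the sum of a constant, two decaying exponentials and $-\partial_t\log h\ge0$. Its first point is the minimum of four independent times, each sampled by explicit inversion. The last one requires solving a quadratic equation in $e^{-\omega s}$.

The weights of the actions need one evaluation of $\eta$. A move is a post, a null event, or an exposure with or without a reshare. Its remaining marks keep their conditional law, because $h$ depends only on $\lambda$. Each proposal and each observed event also takes constant time, and there are at most $\bar N$ observed events in expectation.

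\emph{Step 2: two occupation measures.} Let $Y_t=\exp(-\frac12\int_0^tJ_s\,ds)$ and $I_t=\int_0^tY_s\,ds$, and define
\[
\Sf[f]=\EE\int_0^Tf_tY_t^2\,dt,\qquad \Wf[f]=\EE\int_0^Tf_tY_tI_t\,dt .
\]
Note that $\Sf[1]\le T$, $\Wf[1]\le T^2/2$ and $\Sf[J]=1-\EE Y_T^2\le1$. The expected number of proposals is $\Sf[h]$. Since $\xi=J/2$, the Markov property and Fubini's theorem turn Eq.~\ref{eq:work} into $\Wf[\rho h]+\EE[h_TY_TI_T]$. With $\Gamma^2=R^4L^3K^2$, it remains to show that
\begin{equation}\label{eq:goal}
\Sf[h]+\EE[h_TY_TI_T]+\Wf[\rho h]=O\big(\Gamma^2(1+\bar N)\big).
\end{equation}

Let $F\ge0$ be $J$ or a polynomial in $y$. The product rule for $FY^2$ and for $FYI$ gives
\begin{equation}\label{eq:occ}
\Sf[JF]\le F_0+\Sf[\Ac F],\qquad \tfrac12\Wf[JF]+\EE[F_TY_TI_T]=\Sf[F]+\Wf[\Ac F].
\end{equation}
The martingale terms have mean zero because $J\le h$ and $\sup_t\lambda_t$ has all moments. Taking $F=J$, for which $\Ac J=J^2/2-a$, we get $\Sf[a]\le J_0\le h_0\le4L^2$ and $\Wf[a]\le\Sf[J]\le1$. The latter reflects the fact that the algorithm raises at most one alarm. Since $a\ge y^2/(2R^2)$,
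\[
\Sf[y^2]\le8R^2L^2,\qquad \Wf[y^2]\le2R^2 .
\]

\emph{Step 3: higher moments.} Let $v=y+B$. Then $\Sf[v^2]=O(R^2L^2K)$ and $\Wf[v^2]=O(R^2K^2)$. Dropping the decay term, $\Ac y^n\le n(\gamma ry+\delta\bar\eta)(y+\delta)^{n-1}\le nBv(y+\delta)^{n-1}$. Using $\delta\le L$, $B(y+\delta)\le Lv$ and $v^2y\le2y^3+Lv^2$, we obtain
\[
\Ac y^2\le2Lv^2,\qquad \Ac y^3\le6L(y^3+Lv^2).
\]
Lemma~\ref{lem:low} gives $y\le R(J+2L)$. Multiply this by $y^2$ or $y^3$ and apply Eq.~\ref{eq:occ}:
\begin{align*}
\Sf[y^3]&\le R\big(y_0^2+4L\,\Sf[v^2]\big)=O(R^3L^3K),\\
\Wf[y^3]&\le R\big(2\,\Sf[y^2]+6L\,\Wf[v^2]\big)=O(R^3L^2K^2),\\
\Wf[y^4]&\le R\big(2\,\Sf[y^3]+14L\,\Wf[y^3]+12L^2\,\Wf[v^2]\big)=O(\Gamma^2).
\end{align*}
Since also $\Wf[(2LB)^2]\le2L^2K^2$, we conclude that $\Wf[h^2]=O(\Gamma^2)$.

\emph{Step 4: the first two terms of Eq.~\ref{eq:goal}.} On $[0,T/2]$, Lemma~\ref{lem:low} gives $y\le R(J+2\omega+4/T)$, so this interval contributes at most $R(3+\omega T)$ to $\Sf[y]$. On $[T/2,T]$ we have $y\le1/T+Ty^2/4$ and $I_t\ge TY_t/2$, so this interval contributes at most $(1+\Wf[y^2])/2$. Therefore
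\[
\Sf[h]\le\Sf[y]+\Sf[y^2]/2+2LK=O(\Gamma^2).
\]
Eq.~\ref{eq:occ} with $F=h$, together with $\Ac h\le h^2/2$, now gives $\EE[h_TY_TI_T]\le\Sf[h]+\Wf[h^2]/2=O(\Gamma^2)$.

\emph{Step 5: the last term.} The formula for $\mu$ implies $-\omega\le\mu'(s)/\mu(s)\le\gamma r+1/s$. So $\mu\ge\mu(s)/e$ on an interval of length $1/(4B)\le T/4$, which lies to the right of $s$ if $s\le T/2$ and to the left otherwise. Hence $\mu^*:=\max_{[0,T]}\mu\le4eB\bar N$. For $t\le s$ we have
\[
\EE\lambda_t\le\mu(t),\qquad \gamma e^{\kappa(s-t)}\le\mu^*,\qquad e^{\kappa(s-t)}\mu(t)\le\mu(s),\qquad \gamma\bar\eta\int_0^se^{\kappa(s-t)}dt\le\mu(s).
\]
Eq.~\ref{eq:var} then gives $\operatorname{Var}\lambda_s\le(\gamma rT+1)\mu^*\mu(s)$, so $\EE\lambda_s^2\le2K\mu^*\mu(s)$. It follows that
\[
\Wf[\lambda^2]\le T\int_0^T\EE\lambda_s^2\,ds=O(K^2\bar N^2).
\]
By the Cauchy--Schwarz inequality, and since $\bar\eta T\le\bar N$ and $\omega T\le K\le\Gamma$,
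\[
\Wf[\rho h]\le\Wf[h^2]+\Wf[h^2]^{1/2}\big(\Wf[\lambda^2]^{1/2}+\bar\eta T+2\omega T\big)=O\big(\Gamma^2(1+\bar N)\big).
\]
This proves Eq.~\ref{eq:goal}.
\end{proof}

\end{document}
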